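# Cost-aware Search with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent examines costly items in order, subject to precedence constraints, until it succeeds or gives up, and then starts afresh. It does not know the success probabilities and wants as many successes as possible within a budget $B$. This covers the sequential search-and-stop problem of Perrault, Perchet and Valko, and the problem of learning when to restart a randomized solver. We determine the minimax regret of both. Let $\ell$ be the smallest expected cost per success and let $N=B/\ell$. For $K$ solvers with arbitrary runtime distributions, the minimax regret is $\Theta(\min\{N,\sqrt{NK\log\ell}\})$, with no logarithmic slack. The algorithm adapts the ranking and threshold rule of cost-aware cascading bandits. For a precedence graph of width $w$, with mean costs known up to a constant factor, we obtain regret $\tilde O(\min\{N,\sqrt{wN}\})$. A lower bound of the same order holds on every graph whose width exceeds an absolute constant.

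## 1 Introduction

We study repeated search under a budget. In each attempt, an agent picks an ordered list of items and examines them one at a time, paying for each. The attempt ends at the first success or at the end of the list. A long list is more likely to succeed, but the same budget could pay for many short ones. Two examples motivate the model.

1) *Restarting randomized solvers.* An agent has $K$ Las Vegas algorithms. It repeatedly picks one, runs it up to a cutoff, and restarts if no solution appears. The items are the time steps of a run. Runtimes may be heavy-tailed or infinite, and even the order of magnitude of the best cutoff is unknown.

2) *Troubleshooting.* Faulty devices arrive one after another, each with one broken component. Some components can be tested only after others. A technician may abandon a device and move on, and wants to diagnose as many as possible.

When the statistics are known, one repeats the list with the best ratio of success probability to expected cost. When they are unknown, there are exponentially or infinitely many lists to compare, their costs span many scales, and an abandoned attempt gives censored feedback. To our knowledge, the minimax regret was not known in either example.

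Our starting point is the cost-aware cascading bandit of Zhou et al. [2018]. Their algorithm ranks items by an optimistic ratio of reward to cost and discards those whose ratio is at most one. That threshold comes from a given exchange rate between reward and cost. Here the exchange rate is the unknown $\ell$. We guess it, apply their rule, and double the guess whenever nothing passes the threshold. The paper makes three contributions.

1) For $K$ solvers, we prove regret $O(\sqrt{NK\log(2\ell)})$ with an absolute constant. No moment condition, smoothness condition or bound on the cutoffs is needed.

2) For a general precedence graph, we prove regret $\tilde O(\sqrt{wN})$. The number of items enters only through logarithms. This closes a gap of order $\sqrt n$ between the bounds of Perrault et al. [2019] on their $n$-vertex hard instance.

3) We prove lower bounds that match the first result up to a constant and the second up to logarithms.

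## 2 Related Literature

Luby et al. [1993] showed that a fixed cutoff is optimal for a known runtime distribution. For an unknown distribution, they showed that the best worst-case time to *one* success is $\Theta(\ell\log\ell)$. Scaman [2023] gives other guarantees for one success. Gagliolo and Schmidhuber [2007] combine the universal strategy with a learned cutoff, and Streeter and Golovin [2008] compete with the best schedule up to a constant factor on arbitrary instance sequences.

The closest work on restarts is Cayci et al. [2020]. They obtain regret $O(\log B)$ for finitely many cutoffs and $O(\sqrt{B\log B})$ for a continuum. Their model also allows random rewards and reset costs. However, they assume finite moments and a lower bound on the success probability at the smallest cutoff, and their constants depend on the distributions. Our bound is uniform over distributions and tight in $B$, $K$ and $\ell$.

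Perrault et al. [2019] introduced search-and-stop on a graph with $n$ vertices. They proved regret $O(\sqrt n(1+n/\ell)\sqrt{T_B\log T_B})$, where $T_B=\lceil 2B/c_{\min}\rceil$ and $c_{\min}$ bounds the mean cost of an attempt from below. On two disjoint paths, their Theorem 3 places the optimal regret between $\sqrt{B/n}/28-4$ and $O(\sqrt{B\log(B/n)})$. Our bound replaces $n$ by the width and $T_B$ by the number of successes, and it removes the factor $1+n/\ell$.

Bandits with knapsacks [Badanidiyuru et al., 2013] would treat every list as a separate arm. Recent near-optimal bounds for Pandora's box and monotone stochastic optimization [Liu et al., 2025; Hu and Ghuge, 2026] concern independent items and a fixed number of rounds, and they grow polynomially with the number of items.

Several of our tools have earlier sources. Bounding regret through the lowest index of the best arm follows the analysis of MOSS [Audibert and Bubeck, 2009]. Cutkosky et al. [2020] run an index policy over base learners, and Lee and Oh [2025] use a bonus inversely proportional to the count. Playing the most informative surviving action is standard under one-sided feedback [Han et al., 2020]. Lemma 4 combines designs over surviving policies [Dudík et al., 2011] with the harmonic-sum bound of Cesa-Bianchi et al. [2017]. The lower bounds use the change of measure of Auer et al. [2002].

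## 3 System Model and Problem Formulation

The items form a partially ordered set $V$. A *list* is a nonempty finite sequence of distinct items in which every item is preceded by all its predecessors. The agent is given a family $\mathcal I$ of lists, closed under nonempty prefixes. For numbers $x_v$, write $x(I)=\sum_{v\in I}x_v$.

Item $v$ has an unknown success probability $\theta_v$, and $\theta(I)\le1$ for all $I\in\mathcal I$. In an attempt on $I$, the success lies at $v\in I$ with probability $\theta_v$, and outside $I$ otherwise. The agent examines $I$ in order until it reaches the success or exhausts the list. For each examined item it pays and observes a cost $Y_v$ with unknown mean $c_v$. The cost vector is independent of the location of the success, and each attempt uses fresh randomness.

Let $S_v(I)=1-\theta(J)$, where $J$ is the part of $I$ before $v$. Define
$$d(I)=\sum_{v\in I}c_vS_v(I),\qquad \ell=\inf_{I\in\mathcal I}\frac{d(I)}{\theta(I)},\qquad \phi(I)=\frac{\ell\,\theta(I)}{d(I)}\in[0,1].$$
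These are the expected cost of an attempt, the best cost per success, and the *efficiency* of $I$. We assume $\ell<\infty$.

A policy knows the budget $B\ge1$ and chooses each list $I_t$ from past observations. The process ends with the first attempt that takes the total cost above $B$, and that attempt earns nothing. With $G$ the number of successes and $N=B/\ell$, the regret is
$$R(B)=N-\mathbb E[G]\le N.$$

We consider two cases.

- In the **portfolio case**, solver $k\in[K]$ has runtime $X_k\in\{1,2,\dots,\infty\}$ and each time step costs one. A list is a pair $(k,\tau)$ of a solver and a cutoff, with $\theta=\mathbb P(X_k\le\tau)$ and $d=\mathbb E\min(X_k,\tau)$. Here $\ell\ge1$.
- In the **graph case**, $V$ has $n$ items and $\mathcal I$ contains all lists. The width $w$ is the size of the largest antichain.

Throughout, $C$ denotes an absolute constant that may change between occurrences.

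## 4 Optimal Offline Policy

We use a version of the positive-cost assumption of Zhou et al. [2018].

**Assumption 1.** The agent knows sizes $a_v$ and $\epsilon\in(0,1]$ such that $0\le Y_v\le a_v$ and $c_v\ge\epsilon a_v$. Units are chosen so that $\min_v a_v=1$.

Known deterministic costs, including the portfolio case, have $\epsilon=1$. Costs in $[0,1]$ with means at least $\epsilon$ have $a_v=1$.

Let $I^*$ attain $\ell$. In the portfolio case it exists once the cutoff $\infty$ is allowed, by monotone convergence. Let $\mathrm{OPT}$ be the supremum of $\mathbb E[G]$ over policies that know all the statistics.

**Theorem 1.**

*(a) $N-1\le\mathrm{OPT}\le N+(4\sqrt N+2)/\epsilon$. With deterministic costs, $\mathrm{OPT}\le N$.*

*(b) Let $W$ be the sum of $c_v$ over the items examined in an attempt on $I^*$. Then $\mathbb P(W>y)\le e^{1-y/\ell}$ for all $y\ge0$. For $x\ge\ell$, the longest prefix $I^\circ$ of $I^*$ with $c(I^\circ)\le x$ satisfies $\phi(I^\circ)\ge1-e^{1-x/\ell}$.*

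Appendix A contains the proof. By part (a), our upper bounds also hold against $\mathrm{OPT}$ when $N\ge1$, and our lower bounds do so after subtracting one. Part (b) shows that lists much longer than $\ell$ are unnecessary.

Every list satisfies $d(I)\ge c(I)(1-\theta(I))$ and $d(I)\ge\ell\theta(I)$. Hence
$$\frac1{d(I)}\le\frac1{c(I)}+\frac1\ell. \tag{1}$$

**Lemma 1.** *Let $Z_t$ be the part of the cost of attempt $t$ that lies within the budget, so that $\sum_tZ_t=B$. Then*
$$R(B)\le1+\mathbb E\sum_t(1-\phi(I_t))Z_t/\ell.$$

**Proof.** The past determines $I_t$ and whether attempt $t$ starts. Summing over started attempts,
$$\mathbb E[G]+1\ge\mathbb E\sum_t\theta(I_t)=\mathbb E\sum_t\phi(I_t)d(I_t)/\ell\ge\mathbb E\sum_t\phi(I_t)Z_t/\ell.\qquad\blacksquare$$

## 5 Online Policy

Given a guess $L$ of $\ell$, define the ratio $r(I)=L\theta(I)/d(I)$. Some list has $r(I)>1$ exactly when $L>\ell$, so the threshold tests the guess.

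From estimates $\hat\theta\ge0$ and $\hat d$, set $\hat r=L\hat\theta/\hat d$ if $L\hat\theta<6\hat d$, and $\hat r=6$ otherwise. If $r\le6$, then
$$|\hat r-r|\le\frac{L|\hat\theta-\theta|+6|\hat d-d|}{d}. \tag{2}$$
In the first case this follows from $(\hat r-r)d=\hat r(d-\hat d)+L(\hat\theta-\theta)$. In the second, the left side of this identity is nonnegative and at most the right side.

### 5.1 Algorithms and Upper Bounds

For portfolios, we group the cutoffs of each solver into blocks of comparable cost. The blocks are ranked by an optimistic ratio, and each block learns its own cutoff.

> **Algorithm 1 (portfolios).** For $i=0,1,2,\dots$, run the following *stage*. Put $L=2^i$ and $A=K(i+1)$. Let $b$ be the smallest of $1,2,4,\dots$ that is at least $\sqrt{B/(LA)}$, and put $h=1+\log_2b$.
>
> 1. *Pilot.* Run each solver $k$ with cutoff $hL$, $h^9$ times. Let $\hat S_k(y)$ be the fraction of these runs lasting longer than $y$. Let $x_k$ be the largest integer $x\le hL$ with $\int_0^x\hat S_k(y)^{1/4}dy\le6L$.
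> 2. *Blocks.* For $0\le j<i$, block $(k,j)$ holds the integer cutoffs in $(2^{j-1},2^j]$. Block $(k,i)$ holds those in $(L/2,x_k]$. A block that has produced $g$ successes in time $LU$ has index $(g+200b)/U$, which is infinite if $U=0$.
> 3. *Ranking.* While some index exceeds 1, make one run of a block with the largest index, at its current cutoff.
>
> *Cutoff of block $(k,j)$.* Put $q=2^j/L$ and let $\tau_1$ be the largest cutoff in the block. Its runs form phases $m=1,2,4,\dots,b^2$. Phase $m$ has $m/q$ runs at cutoff $\tau_m$, and its *candidates* are the cutoffs of the block that are at most $\tau_m$. At the end of the phase, compute $\hat r$ for every candidate from that phase's empirical means. Let $\tau_{2m}$ be the largest candidate with
> $$\hat r(\tau)\ge\max\hat r-u_m,\qquad u_m=b^{1/2}m^{-3/4}.$$
> After phase $b^2$, the cutoff stays at $\tau_{2b^2}$.

The empirical means are available because a run reveals its outcome under every smaller cutoff. All blocks are nonempty because $x_k\ge L$.

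**Theorem 2.** *For every portfolio and every budget, Algorithm 1 satisfies*
$$R(B)\le\min\Big\{N,\;C\sqrt{NK\log(2\ell)}\Big\}.$$

**Remark.** For one solver, a budget of order $\ell\log\ell$ is what Luby et al. [1993] need for a single success. Theorem 2 shows that a budget of the same order already yields half the optimal number of successes. A fraction $1-\eta$ is reached once $N\ge CK\log(2\ell)/\eta^2$.

For graphs, put $\Lambda=\lceil\log_2(8B\,a(V)/\epsilon)\rceil\ge3$ and $\kappa=\Lambda/\epsilon$. The routine $\mathrm{Estimate}(\mathcal F,L,\delta)$, specified in Appendix C, attempts only lists in $\mathcal F$ and estimates all their ratios to within $\delta$.

> **Algorithm 2 (graphs).** Start with $L=\epsilon$.
>
> 1. Let $\mathcal F=\{I:a(I)\le\kappa L\}$. If $\mathcal F$ is empty, or $\mathrm{Estimate}(\mathcal F,L,1/4)$ gives $\max\hat r<2$, double $L$ and repeat this step.
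> 2. For $\delta=2^{-1},\dots,2^{-\Lambda}$, call $\mathrm{Estimate}(\mathcal F,L,\delta)$ and delete from $\mathcal F$ all lists with $\hat r<\max\hat r-2\delta$.
> 3. Repeat any remaining list.

**Theorem 3.** *Under Assumption 1, on every graph of width $w$, Algorithm 2 satisfies*
$$R(B)\le\min\Big\{N,\;C\epsilon^{-2}\Lambda^{7/2}\sqrt{wN}\Big\}.$$

**Remark.** The hard instance of Perrault et al. [2019] has two paths of $n/2$ unit-cost vertices, with the object at one of their ends. There $w=2$, $\epsilon=1$ and $\ell\ge n/2$. Theorem 3 gives $\tilde O(\sqrt{B/n})$ without knowledge of where the object can lie, which matches their lower bound. The improvement is statistical: Algorithm 2 enumerates lists, whereas their algorithm is efficient given a scheduling oracle and needs neither $\epsilon$ nor $B$.

### 5.2 Analysis of the Upper Bounds

We begin with Algorithm 1. Let $T_L$ be the budget spent in stage $L$ and $G_L$ its number of successes. Then
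$$R(B)=\sum_L\mathbb E[T_L/\ell-G_L].$$

**Lemma 2.** *Let $x\in[0,4]$. If every block selected in stage $L$ has index at least $x$ when selected, then $xT_L/L\le G_L+CAb$. In particular, this always holds for $x=1$.*

**Proof.** Just before its last completed run, a block has $xU\le g+200b$. That run adds at most $h$ to $U$. The pilots take time at most $Kh^{10}L$, and an unfinished run takes at most $hL$. Sum over the $A$ blocks and use $h^{10}\le Cb$. $\blacksquare$

Lemma 2 holds on every sample path, so probabilistic control is needed for only one block. This avoids a union bound over blocks. We draw in advance an infinite sequence of runtimes for each block of each stage.

**Lemma 3.** *Suppose $r^*:=L/\ell\in[1,4)$. There is a random variable $z\in[0,r^*]$ with $\mathbb E[r^*-z]\le C/b$ such that some block has index at least $z$ throughout stage $L$.*

The proof is in Appendix B.

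**Proof of Theorem 2.** Put $\bar A=K\log_2(8\ell)$. Every stage with $L<4\ell$ has $A\le\bar A$ and
$$LAb\le L\bar A+2\sqrt{BL\bar A}.$$

*Stages with $L<\ell$.* Lemma 2 with $x=1$ gives
$$T_L/\ell-G_L\le(L/\ell)(G_L+CAb)-G_L\le CLAb/\ell.$$
These bounds sum geometrically to at most $C(\bar A+\sqrt{N\bar A})$.

*The two stages with $\ell\le L<4\ell$.* Every selected index is at least $z$, so Lemma 2 gives
$$T_L/\ell-G_L\le(r^*-z)B/L+CAb.$$
The expectation is at most $C(B/(Lb)+Ab)\le C(\bar A+\sqrt{N\bar A})$.

*Later stages.* The stage with $2\ell\le L<4\ell$ is left only if $z\le1$, which forces $r^*-z\ge1$. By Markov's inequality this has probability at most $C/b$. All later stages therefore contribute at most $CN/b\le C\sqrt{N\bar A}$.

Thus $R(B)\le C(\bar A+\sqrt{N\bar A})$. This proves the theorem for $N\ge\bar A$. Otherwise $R(B)\le N\le\sqrt{N\bar A}$. $\blacksquare$

We turn to graphs. By Dilworth's theorem, $V$ can be partitioned into $w$ chains. A list meets each chain in an initial segment. Let $\partial I$ consist of the last item of $I$ on each chain that $I$ meets. For a distribution $\mu$ on lists, let $\mu[v]$ be the probability that the list contains $v$.

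**Lemma 4.** *For every nonempty $\mathcal F\subseteq\mathcal I$ and $T\ge1$, there is a distribution $\mu$ on $\mathcal F$ such that*
$$f(I,\mu):=\sum_{v\in\partial I}\frac1{\mu[v]+1/T}\le w\log(1+T)\quad\text{for all }I\in\mathcal F.$$

**Proof.** Let $\bar f(\mu)=\sum_I\mu(I)f(I,\mu)$. Along a chain, the inclusion probabilities satisfy $\mu_1\ge\dots\ge\mu_s\ge\mu_{s+1}:=0$. The chain's contribution to $\bar f(\mu)$ is
$$\sum_j\frac{\mu_j-\mu_{j+1}}{\mu_j+1/T}\le\int_0^1\frac{dy}{y+1/T}=\log(1+T).$$
So $\bar f(\mu)\le w\log(1+T)$ for every $\mu$.

Following Nash [1951], map $\mu$ to the distribution proportional to $\mu(I)+(f(I,\mu)-\bar f(\mu))^+$. The map is continuous, so Brouwer's theorem gives a fixed point. Some list in its support has $f\le\bar f$, so the normalizing constant is one. Hence all the positive parts vanish. $\blacksquare$

**Lemma 5.** *Suppose $\ell\le B$, $L\le6\ell$ and $2^{-\Lambda}\le\delta\le1/2$, and that $a(I)\le\kappa L$ for all $I\in\mathcal F$. Then $\mathrm{Estimate}(\mathcal F,L,\delta)$ costs at most $QL/\delta^2$, where $Q=Cw\Lambda^3\kappa^4$. With probability at least $1-2^{-2\Lambda}$, it returns $|\hat r(I)-r(I)|\le\delta$ for all $I\in\mathcal F$.*

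Appendix C derives this from Lemma 4.

**Proof of Theorem 3.** The claim is trivial for $N<1$, so let $\ell\le B$. Since $\ell\ge\epsilon$, we have $N\le2^\Lambda$. Imagine the algorithm continuing past the budget. At most $C\Lambda$ calls have $L\le6\ell$. The event that one of them is inaccurate contributes at most $C\Lambda2^{-2\Lambda}N\le C$ in Lemma 1. Assume from now on that all are accurate.

For $L\ge\ell$, Theorem 1(b) with $x=\Lambda L$ gives a list with $a(I)\le\kappa L$ and $\phi(I)\ge1-e^{1-\Lambda}$. If $L\ge3\ell$, its ratio exceeds $9/4$ and Step 1 ends. So $L<6\ell$ in every call, and Step 1 costs at most $CQ\ell$. When it ends, $L/\ell\ge\max r\ge7/4$.

Step 2 never deletes the best list of $\mathcal F$. After the call with accuracy $\delta$, every remaining list therefore has
$$1-\phi(I)\le e^{1-\Lambda}+4\delta\le6\delta.$$
The lists attempted during that call have $1-\phi(I)\le12\delta$. Lemma 1 now gives
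$$R(B)\le CQ+\sum_\delta12\delta\min\{6Q/\delta^2,N\}+6\cdot2^{-\Lambda}N\le C(Q+\sqrt{QN}).$$
Together with $R(B)\le N$, this yields $R(B)\le C\sqrt{QN}$. $\blacksquare$

## 6 Lower Bound

Both lower bounds follow from one lemma. Fix deterministic costs, a number $L$, base probabilities $\theta$, and $A\ge16$ *special* items. Put
$$N_0=B/L,\qquad\delta=\tfrac1{32}\min\{1,\sqrt{A/N_0}\}.$$
For a special item $u$, instance $u$ replaces $\theta_u$ by $(1+\delta)\theta_u$.

**Lemma 6.** *Consider a policy that uses only lists with $c(I)\le L/4$. Suppose that all such lists satisfy $\theta(I)\le d(I)/L$ in the base instance, and that each instance $u$ has $1/\ell\ge(1+\delta/4)/L$. Then on some instance $u$,*
$$R(B)\ge\min\{N_0,\sqrt{AN_0}\}/512.$$

**Proof.** Truncate each list to the prefix that the remaining budget can pay for, and stop when the original policy would overrun. This leaves $G$ unchanged and keeps the total cost at most $B$.

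Let $M_u$ be $\theta_u$ times the number of examinations of $u$. Every examined prefix $J$ has $\theta(J)\le c(J)/L\le1/4$. Hence $\sum_uM_u\le N_0$ on every path, and some special $u$ has $\mathbb E_0M_u\le N_0/A$ in the base instance. Fix this $u$. In both instances, an attempt whose list contains $u$ examines it with probability at least $3/4$.

In instance $u$, the success probability of an attempt, minus its expected cost divided by $L$, is at most $\delta\theta_u(1+c(I)/L)\mathbf 1\{u\in I\}$. Therefore
$$\mathbb E_uG\le N_0+2\delta\,\mathbb E_uM_u.$$

The outcome distribution of an attempt changes only if $u\in I$. Its KL divergence is then at most its $\chi^2$ divergence, which is at most $\delta^2\theta_u+2\delta^2\theta_u^2\le\frac32\delta^2\theta_u$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le2\delta^2N_0/A$. By Pinsker's inequality,
$$\mathbb E_uM_u\le N_0\big(1/A+\delta\sqrt{N_0/A}\big)\le3N_0/32.$$
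Thus $R(B)\ge\delta N_0(1/4-3/16)=\delta N_0/16$. $\blacksquare$

The lists in Lemma 6 have cost per success at least $L/2$ in every instance $u$. Indeed, they succeed with probability at most $\frac{33}{32}c(I)/L$ and have expected cost at least $\frac{95}{128}c(I)$.

**Theorem 4.**

*(a) Let $J=\lfloor\log_2L\rfloor-2$ and suppose $KJ\ge16$. For every budget and policy, some portfolio with $\ell\in[L/2,L]$ has*
$$R(B)\ge\min\{N_0,\sqrt{KJN_0}\}/512,\qquad N_0=B/L.$$

*(b) Fix any graph of width $w\ge17$ and any $N_0\ge1$. There are known deterministic costs and a budget, with $\Lambda=O(\log(nN_0))$, such that every policy has*
$$R(B)\ge\min\{N_0,\sqrt{(w-1)N_0}\}/512$$
*on some instance with $\theta(V)=1$ and $N\in[N_0,2N_0]$.*

**Proof.** (a) Put $t_0=0$ and $t_j=2^j$ for $1\le j\le J$. In the base instance, a solver can finish only at $t_1,\dots,t_J$. Given that it reaches $t_j$, it finishes there with probability $(t_j-t_{j-1})/L$. These $KJ$ steps are the special items.

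Running past $t_J\le L/4$ gives neither reward nor information, so we may assume that the policy never does so. The cutoffs $t_j$ have $d=L\theta$, and all others have $d\ge L\theta$.

Let $I$ end at a special item $u$ at time $t_j$. Then $\theta_u\ge\frac34\cdot\frac{t_j}{2L}\ge\frac38\theta(I)$, and raising $\theta_u$ leaves $d(I)$ unchanged. So instance $u$ has $1/\ell\ge(1+3\delta/8)/L$, and Lemma 6 applies.

(b) Fix a maximal item $v_0$. Take as special items an antichain of size $A=w-1$ that avoids $v_0$. Put
$$p=\frac{\delta}{8A},\qquad m=\frac{4n}{\delta},\qquad L=\frac{m(1-\delta/8)}{p},\qquad B=N_0L.$$
Special items have cost $m$ and probability $p$. Item $v_0$ has cost $2(B+L)$ and holds the remaining probability in each instance. All other items have cost 1 and probability 0. These values are polynomially bounded in $n$ and $N_0$, so $\Lambda=O(\log(nN_0))$ after normalizing the smallest cost.

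The budget cannot pay for $v_0$, and lists containing it have $d\ge L$, so they can be ignored. Every other list has $c(I)\le Am+n\le L/4$. If it contains $s$ special items, then $d(I)\ge sm(1-Ap)=L\theta(I)$.

In instance $u$, consider the list consisting of the predecessors of $u$ followed by $u$. No predecessor is special or equal to $v_0$, so the list costs at most $m(1+\delta/4)$. Hence
$$\frac L\ell\ge\frac{(1+\delta)(1-\delta/8)}{1+\delta/4}\ge1+\delta/4,$$
and Lemma 6 applies. $\blacksquare$

Since $J\ge\frac15\log_2(2L)$ for $L\ge8$, Theorems 2 and 4(a) agree up to a constant whenever $KJ\ge16$. For fixed $\epsilon$, Theorems 3 and 4(b) agree up to logarithms.

## 7 Conclusions

The regret of budgeted search with restarts depends on the number $N$ of attainable successes. For $K$ solvers its minimax order is $\min\{N,\sqrt{NK\log\ell}\}$, and it is attained by ranking optimistic ratios against a threshold of one. On a graph, the width takes the place of $K$, up to logarithms. The work is theoretical, and the constants have not been optimized. For graphs, the sharp dependence on $\epsilon$, the sharp logarithmic factor and an efficient algorithm remain open.

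## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- A. Badanidiyuru, R. Kleinberg and A. Slivkins. Bandits with knapsacks. *FOCS*, 2013.
- D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
- S. Cayci, A. Eryilmaz and R. Srikant. Continuous-time multi-armed bandits with controlled restarts. arXiv:2007.00081, 2020.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- A. Cutkosky, A. Das and M. Purohit. Upper confidence bounds for combining stochastic bandits. Preprint, 2020.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin and T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.
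- M. Gagliolo and J. Schmidhuber. Learning restart strategies. *IJCAI*, 2007.
- Y. Han, Z. Zhou and T. Weissman. Optimal no-regret learning in repeated first-price auctions. Preprint, 2020.
- T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
- H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.
- J. Liu, Z. Chen, K. Wang, H. Luo and L. Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. *NeurIPS*, 2025.
- M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 1993.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- J. Nash. Non-cooperative games. *Ann. Math.*, 1951.
- P. Perrault, V. Perchet and M. Valko. Finding the bandit in a graph: Sequential search-and-stop. *AISTATS*, 2019.
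- K. Scaman. Black-box acceleration of Las Vegas algorithms and algorithmic reverse Jensen's inequalities. arXiv:2304.11017, 2023.
- M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NIPS*, 2008.
- R. Zhou, C. Gan, J. Yang and C. Shen. Cost-aware cascading bandits. *IJCAI*, 2018.

## Appendix A: Proof of Theorem 1

(a) For the lower bound, apply Lemma 1 to the repetition of one list with $\phi$ arbitrarily close to 1. With deterministic costs, truncate lists as in Lemma 6. Then $\mathbb E[G]=\mathbb E\sum_t\theta(I_t)\le\mathbb E\sum_td(I_t)/\ell\le N$.

In general, fix $D>0$ and let $I_t'$ be the longest, possibly empty, prefix of $I_t$ with $a(I'_t)\le D$. The total cost paid on these prefixes is at most $B+D$. They therefore yield at most $(B+D)/\ell$ expected successes.

Any other success occurs in a *long* attempt, meaning one whose examined items have total size $a>D$. Given the location of the success, the cost of a long attempt lies in $[0,a]$ and has mean at least $\epsilon a$. It is therefore at least $\epsilon D/2$ with probability at least $\epsilon/2$. At most $2B/(\epsilon D)+1$ started attempts cost that much. So the expected number of long attempts is at most $4B/(\epsilon^2D)+2/\epsilon$. Taking $D=2\sqrt{B\ell}/\epsilon$ gives the claim.

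(b) Let $H(y)=\int_y^\infty\mathbb P(W>s)\,ds$, so that $H(0)=d(I^*)\le\ell$. For $y<c(I^*)$, let $J$ be the longest, possibly empty, prefix with $c(J)\le y$. Since $d(J)\ge\ell\theta(J)$,
$$H(y)\le d(I^*)-d(J)\le\ell(1-\theta(J))=\ell\,\mathbb P(W>y).$$
For larger $y$, both sides vanish. Thus $H'\le-H/\ell$ almost everywhere, and $H(y)\le\ell e^{-y/\ell}$. For $y\ge\ell$, monotonicity gives $\ell\,\mathbb P(W>y)\le H(y-\ell)$, which is the tail bound. For $y<\ell$ the bound is trivial.

The first item of $I^*$ has mean cost at most $d(I^*)\le\ell$, so $I^\circ$ is nonempty. If $I^\circ\ne I^*$, then $\theta(I^\circ)=1-\mathbb P(W>x)$ and $d(I^\circ)\le\ell$. This bounds $\phi(I^\circ)$ as claimed. $\blacksquare$

## Appendix B: Proof of Lemma 3

We use two known inequalities.

- *DKW* [Massart, 1990]. The supremum distance $D_M$ between a distribution function and its empirical version from $M$ independent samples satisfies $\mathbb P(D_M>x)\le2e^{-2Mx^2}$. Integrating gives $\mathbb ED_M^4\le M^{-2}$.
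- *Rosenthal* [Burkholder, 1973]. A martingale $M_t$ with $M_0=0$ and increments $\Delta_t$ satisfies $\mathbb E\max_tM_t^4\le C\,\mathbb E\big(\sum_t\mathbb E[\Delta_t^2\mid\text{past}]\big)^2+C\sum_t\mathbb E\Delta_t^4$.

Also, a binomial variable with mean $\lambda$ has fourth central moment at most $\lambda+3\lambda^2$.

**Step 1: the good block.** Write $I^*=(k,\tau^*)$, $S(y)=\mathbb P(X_k>y)$ and $\tau^\circ=\min(\tau^*,hL)$. Since $e^{1-h}\le1/b$, Theorem 1(b) gives
$$r(\tau^\circ)\ge r^*-4/b,\qquad\int_0^{\tau^\circ}S^{1/4}\le\int_0^\infty\min\{1,e^{(1-y/\ell)/4}\}\,dy=5\ell\le5L.$$

By DKW, $\sup_{y<hL}|\hat S_k-S|\le h^{-4}$ except with probability $2e^{-2h}\le1/b$. On the exceptional event, set $z=0$. From now on, condition on a pilot outside this event.

We then have $|\hat S_k^{1/4}-S^{1/4}|\le1/h$ on $[0,hL)$. It follows that $\tau^\circ\le x_k$ and $\int_0^{x_k}S^{1/4}\le7L$. So some block $(k,j)$ contains $\tau^\circ$. With $q=2^j/L$, every cutoff $\tau$ of this block satisfies
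$$\theta(\tau)\le4q,\qquad\frac{qL}6\le d(\tau)\le\int_0^\tau S^{1/4}\le7qL. \tag{3}$$
The first bound uses $\theta\le\tau/\ell$ if $j<i$, and $q=1$ if $j=i$. The lower bound on $d$ follows from (1).

**Step 2: error within a phase.** Let $\xi_m$ be the largest value of $|\hat r-r|$ over the candidates of phase $m$. Condition on the earlier phases and put $s=m/q$.

The number $M$ of successes in the phase is binomial with mean at most $4m$. Given $M$, the successful runtimes are independent draws of $X_k$ conditioned on $X_k\le\tau_m$. Hence
$$\max_{\tau\le\tau_m}|\hat\theta-\theta|\le(MD_M+|M-\mathbb EM|)/s.$$
Since $\mathbb E(MD_M)^4\le\mathbb EM^2$, the right side has $L^4$ norm at most $C\sqrt m/s=Cq/\sqrt m$.

The empirical survival function $\hat S$ of the phase satisfies $\mathbb E(\hat S(y)-S(y))^4\le4S(y)/s^2$ for $y<\tau_m$. Minkowski's inequality and (3) give
$$\Big\|\max_{\tau\le\tau_m}|\hat d-d|\Big\|_4\le\int_0^{\tau_m}\|\hat S(y)-S(y)\|_4\,dy\le CqL/\sqrt m.$$
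By (2) and (3), we conclude that $\mathbb E\xi_m^4\le C/m^2$.

**Step 3: quality of the cutoffs.** Let $v_m$ be the largest true ratio among the candidates of phase $m$. We always have $r(\tau_{2m})\ge v_m-u_m-2\xi_m$. There are two cases.

- If $2\xi_m\le u_m$, the best candidate remains a candidate. So $v_{2m}=v_m$ and $r(\tau_{2m})\ge v_m-2u_m$.
- Otherwise, $v_{2m}\ge r(\tau_{2m})\ge v_m-4\xi_m$.

Therefore $r(\tau_{2m})\ge r^*-\gamma-2u_m$ for every phase $m$, where
$$\gamma=\frac4b+4\sum_{m\le b^2}\xi_m\mathbf 1\{2\xi_m>u_m\}.$$
Here and below, $m$ ranges over powers of two. By Step 2,
$$\mathbb E\gamma\le\frac4b+32\sum_{m\le b^2}\frac{\mathbb E\xi_m^4}{u_m^3}\le\frac4b+Cb^{-3/2}\sum_{m\le b^2}m^{1/4}\le\frac Cb.$$

Let $g_t$ and $U_t$ be the block's statistics after $t$ runs. Let $\bar g_t$ and $\bar U_t$ be the sums of $\theta$ and of $d/L$ over those runs. Phase $m$ adds at most $7m$ to $\bar U_t$, and $u_{b^2}=1/b$. Using $r\ge r^*-4$ in the first phase, we obtain for all $t$
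$$\bar g_t-(r^*-\gamma-2/b)\bar U_t\ge-28-\sum_{m<b^2}28\,mu_m\ge-178b. \tag{4}$$

**Step 4: fluctuations.** Put
$$E_t=|g_t-\bar g_t|+4|U_t-\bar U_t|,\qquad\zeta=\sup_t\frac{(E_t-b)^+}{\bar U_t+1}.$$
Both differences in $E_t$ are martingales. By (3) and $\|\min(X_k,\tau)\|_4\le\int_0^\tau S^{1/4}$, their increments have conditional second and fourth moments at most $Cq$.

Let $E_m^*=\max_{t\le m/q}E_t$. Rosenthal's inequality gives $\mathbb E(E_m^*)^4\le Cm^2$ for $m\ge1$, and so
$$\mathbb E(E^*_m-b)^+\le C\min\{m^{1/2},m^2/b^3\}.$$
If $m\ge1$ is the smallest power of two with $t\le m/q$, then (3) gives $\bar U_t+1\ge m/12$. Hence
$$\mathbb E\zeta\le C\sum_{m\ge1}\min\{m^{-1/2},m/b^3\}\le C/b.$$

Finally, set $z=(r^*-\gamma-\zeta-2/b)^+$. If $z>0$, then $z,\zeta<4$, and (4) gives
$$g_t-zU_t\ge\bar g_t-z\bar U_t-E_t\ge\zeta\bar U_t-178b-b-\zeta(\bar U_t+1)\ge-200b.$$
So the index never falls below $z$. Including the exceptional pilot event, $\mathbb E[r^*-z]\le C/b$. $\blacksquare$

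## Appendix C: The Routine Estimate and Proof of Lemma 5

Put $\sigma=\delta/(C_0\kappa^2)$, where the absolute constant $C_0\ge1$ is fixed below. Split $\mathcal F$ into at most $\Lambda$ classes according to $a(I)\in(x/2,x]$, for $x=1,2,4,\dots$. The routine treats each nonempty class separately. Fix one and put $q=x/L\le2\kappa$. By (1) and $L\le6\ell$, its lists satisfy
$$\theta(I)\le6q,\qquad d(I)\ge x/(14\kappa). \tag{5}$$

Each of the following bounds fails with probability at most $2^{-5\Lambda}$.

- *Bernstein.* A sum $Z$ of independent indicators satisfies $|Z-\mathbb EZ|\le C(\sqrt{\Lambda\mathbb EZ}+\Lambda)$.
- *Hoeffding.* The average of $M$ independent copies of a variable in $[0,a]$ is within $Ca\sqrt{\Lambda/M}$ of its mean.

We use three such bounds per item and class. Since $n\le2^\Lambda$, they all hold with probability at least $1-2^{-2\Lambda}$.

**Success probabilities.** Let $T$ be the least positive integer with $T/\log(1+T)\ge w\Lambda/(q\sigma^2)$. Take $\mu$ from Lemma 4 for the class, and attempt $T$ lists drawn independently from $\mu$.

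Let $P_v$ be the initial segment of $v$'s chain that ends at $v$. Let $Z_v$ count the attempts whose list contains $v$ and whose success lies in $P_v$. It is binomial with mean $T\mu[v]\theta(P_v)$. Put $n_v=T\mu[v]+1$. Bernstein's inequality gives
$$|Z_v/n_v-\theta(P_v)|\le C\big(\sqrt{\theta(P_v)\Lambda/n_v}+\Lambda/n_v\big).$$

Let $J$ be a prefix of a list $I$ in the class. It is the disjoint union of the sets $P_v$ for $v\in\partial J$, and we set $\hat\theta(J)=\sum_{v\in\partial J}Z_v/n_v$. Since $n_v$ is nonincreasing along each chain, Lemma 4 gives
$$\sum_{v\in\partial J}\Lambda/n_v\le\sum_{v\in\partial I}\Lambda/n_v\le q\sigma^2.$$
By Cauchy–Schwarz and (5), there is an absolute $C_1\ge1$ such that
$$|\hat\theta(J)-\theta(J)|\le C_1q\sigma\le\eta:=2C_1\kappa\sigma. \tag{6}$$
Define $\hat S_v(I)=1-\hat\theta(J)$, where $J$ is the part of $I$ before $v$. Then $|\hat S_v(I)-S_v(I)|\le\eta$.

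**Costs.** Put $T'=\lceil\Lambda/(\kappa\sigma)^2\rceil$. For each chain and each $p\in\{1,\frac12,\frac14,\dots\}$ with $p\ge\sigma$, find the farthest item $v'$ of the chain for which some list $I'$ of the class has $\hat S_{v'}(I')\ge p$. If there is one, attempt that list $T'$ times.

Let $M_v$ be the number of examinations of $v$ in these attempts. Let $\hat c_v$ be its average observed cost, with $\hat c_v=a_v$ if $M_v=0$. Given the first $T$ attempts, $M_v$ is a sum of independent indicators. Given also the success locations, the observed costs of $v$ are independent. Thus $M_v\ge\mathbb EM_v/2$ whenever $\mathbb EM_v\ge C_2\Lambda$, for an absolute $C_2$, and $|\hat c_v-c_v|\le Ca_v\sqrt{\Lambda/M_v}$.

We claim that for every $I$ in the class and every $v\in I$, with $S=S_v(I)$,
$$S\,|\hat c_v-c_v|\le C\kappa\sigma a_v. \tag{7}$$
If $S<6\eta$ or $T'S<4C_2\Lambda$, then $S\le C\kappa\sigma$ and (7) is immediate.

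Otherwise, some level $p$ lies in $((S-\eta)/2,\,S-\eta]$, and $\hat S_v(I)\ge p$. The item $v'$ chosen for this level on the chain of $v$ is therefore at or beyond $v$. Its list $I'$ satisfies
$$S_v(I')\ge S_{v'}(I')\ge p-\eta\ge S/4.$$
So $M_v\ge T'S/8$, and $S|\hat c_v-c_v|\le Ca_v\sqrt{S\Lambda/T'}$. This proves (7).

**Ratios.** Put $\hat d(I)=\sum_{v\in I}\hat c_v\hat S_v(I)$. By (6) and (7), $|\hat d(I)-d(I)|\le C\kappa\sigma x$. Then (2), (5) and (6) give
$$|\hat r(I)-r(I)|\le\frac{14\kappa}{x}\,(C_1x\sigma+C\kappa\sigma x)\le C_3\kappa^2\sigma.$$
The constant $C_3$ does not depend on $C_0$. Choosing $C_0=\max\{1,C_3\}$ gives accuracy $\delta$.

**Total cost.** The assumptions of the lemma give $\log(1/\sigma)\le C\Lambda$ and $1/q\le6B$. Hence $T\le Cw\Lambda^2/(q\sigma^2)$, and the cost estimates use at most $Cw\Lambda T'$ attempts. Each attempt costs at most $x=qL\le2\kappa L$. One class therefore costs at most $Cw\Lambda^2L/\sigma^2$, and all classes together cost at most $Cw\Lambda^3\kappa^4L/\delta^2$. $\blacksquare$
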